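\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket}
\usepackage[margin=30truemm]{geometry}

\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CQ}{\mathrm{CQ}}
\newcommand{\C}{\mathrm{C}}
\newcommand{\EC}{\mathrm{EC}}
\newcommand{\ei}{\epsilon_{\inf}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\title[Classical simulation of quantum mechanisms of fixed dimension]{Classical simulation of differentially private quantum mechanisms of fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An $n$-tuple $(\rho_i)_{i=1}^n$ of density matrices is $\varepsilon$-differentially private if $\rho_i\le e^\varepsilon\rho_j$ for all $i,j$. Yoshida showed that every such tuple is the image, under a quantum channel, of a classical $\varepsilon'$-differentially private tuple, with an $\varepsilon'$ that grows with $n$. He proposed studying the case of a fixed dimension $d$. We prove that the infimum of those $\varepsilon'$ that work for all $n$-tuples on $\mathbb{C}^d$ is within absolute constant factors of
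\[
\min\Bigl\{\varepsilon+\log(1+\sqrt n\,\varepsilon),\ \sqrt d\,\varepsilon+\frac{d\varepsilon^2}{1+\varepsilon}\Bigr\}
\]
for all $n,d\ge2$ and $\varepsilon>0$. It also equals $\min\{\varepsilon+\log n,\,d\varepsilon\}$ up to an additive constant depending only on $d$. We then allow arbitrary neighboring relations on finite input sets, and outputs consisting of a classical message and a $d$-level quantum system. In this setting the worst-case value of $\varepsilon'$ is exactly $(2d-1)\varepsilon$. Finally, we confirm Yoshida's conjecture that the tuple built from a SIC-POVM, taken with the least admissible noise, cannot be simulated with $\varepsilon'=\varepsilon$.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

A data provider who does not trust an analyst can randomize her data before handing them over. Differential privacy \cite{DMNS,DJW} measures the resulting protection by one parameter. If she may hand over a quantum state instead, then the same parameter can permit a more useful report. One way to measure this gain, without choosing a statistical task, is to ask how much the parameter must be increased before the quantum report can be prepared from a classical one. This paper determines how the answer depends on the size of the quantum system. All logarithms are natural.

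\vskip1ex
\textbf{Classical and quantum mechanisms.}---%
We use the notation of Yoshida \cite{Y1}. Let $\epsilon>0$ and $n,d\ge2$. The set $\C_n(\epsilon)$ consists of the $n$-tuples of probability vectors, of any common length, such that $p_i\le e^\epsilon p_j$ entrywise for all $i,j$. The set $\CQ_n^{(d)}(\epsilon)$ consists of the $n$-tuples of density matrices on $\mathbb{C}^d$ such that
\[
\rho_i\le e^\epsilon\rho_j\qquad(i,j=1,\ldots,n)
\]
in the positive semi-definite order. These tuples are called \textit{classical-quantum $\epsilon$-differentially private (CQ $\epsilon$-DP)}. The union over $d$ is $\CQ_n(\epsilon)$.

\vskip1ex
\textbf{Essentially classical tuples.}---%
A tuple $(\rho_i)_{i=1}^n$ belongs to $\EC_n(\epsilon')$ if $\rho_i=\Lambda(\diag(p_i))$ for some $(p_i)_{i=1}^n\in\C_n(\epsilon')$ and some completely positive trace-preserving (CPTP) map $\Lambda$. It follows from the work of Yoshida and Hayashi \cite{YH} that $\EC_2(\epsilon)=\CQ_2(\epsilon)$. Yoshida \cite{Y1} proved that equality fails for all $n\ge3$, and that
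\begin{equation}\label{Yupper}
\CQ_n(\epsilon)\subset\EC_n(\epsilon')\quad\text{if}\quad e^{\epsilon'}-1=(n-1)(e^\epsilon-1)
\end{equation}
\cite[Theorem~1.6]{Y1}. This value of $\epsilon'$ is at most $\epsilon+\log n$. He also proved a lower bound on $\epsilon'$ \cite[Theorem~1.7]{Y1}. That bound uses states on $\mathbb{C}^n$, and it stays bounded when $n\to\infty$ with $\epsilon$ fixed.

\vskip1ex
\textbf{Fixing the dimension.}---%
The comparison for a fixed $d$ is left open in \cite[Section~7]{Y1}. We study it through the following quantity.

\begin{definition}
For $n,d\ge2$ and $\epsilon>0$, put
\begin{gather*}
\ei(n,d,\epsilon)=\inf\{\epsilon'>0:\CQ_n^{(d)}(\epsilon)\subset\EC_n(\epsilon')\},\\
\ei(\infty,d,\epsilon)=\sup_{n\ge2}\ei(n,d,\epsilon).
\end{gather*}
\end{definition}

By repeating states and by embedding $\mathbb{C}^d$ into $\mathbb{C}^{d+1}$, we see that $\ei$ is non-decreasing in $n$ and $d$. Also $\ei\ge\epsilon$, because $\EC_n(\epsilon')\subset\CQ_n(\epsilon')$.

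This quantity has a direct meaning in optimization. Let $\Phi$ be an objective function that does not increase under CPTP maps. If $\epsilon'>\ei(n,d,\epsilon)$, then the optimum of $\Phi$ over $\C_n(\epsilon')$ is at least its optimum over $\CQ_n^{(d)}(\epsilon)$. If $\epsilon'<\ei(n,d,\epsilon)$, this fails for some $\Phi$. Indeed, fix a tuple in $\CQ_n^{(d)}(\epsilon)\setminus\EC_n(\epsilon')$, and let $\Phi$ be the indicator of the tuples that a CPTP map can convert to it.

\vskip1ex
\textbf{Main results.}---%
Our first theorem gives the order of $\ei$ in all three parameters at once.

\begin{theorem}\label{order}
There are absolute constants $c,C>0$ such that, for all $n,d\ge2$ and $\epsilon>0$,
\[
c\,\Gamma\le\ei(n,d,\epsilon)\le C\,\Gamma,\qquad
\Gamma\coloneqq\min\Bigl\{\epsilon+\log(1+\sqrt n\,\epsilon),\ \sqrt d\,\epsilon+\frac{d\epsilon^2}{1+\epsilon}\Bigr\}.
\]
\end{theorem}

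Thus $\ei(\infty,d,\epsilon)$ is finite, and its order is
\begin{itemize}
\item $\sqrt d\,\epsilon$ for $\epsilon\le d^{-1/2}$;
\item $d\epsilon^2$ for $d^{-1/2}\le\epsilon\le1$;
\item $d\epsilon$ for $\epsilon\ge1$.
\end{itemize}
For fixed $d$, the constant factors can be replaced with an additive error.

\begin{theorem}\label{fixed}
Let $d\ge2$.
\begin{enumerate}
\item There is a constant $C_d$ such that, for all $n\ge2$ and $\epsilon>0$,
\[
\bigl|\ei(n,d,\epsilon)-\min\{\epsilon+\log n,\ d\epsilon\}\bigr|\le C_d.
\]
\item For all $\epsilon>0$,
\[
\frac{e^{\ei(\infty,d,\epsilon)}-1}{e^\epsilon-1}\ge\Bigl(1+\frac{e^\epsilon}{d-1}\Bigr)^{d-1}.
\]
\item As $\epsilon\to\infty$, the bound in part~$2$ is tight within the factor $(d/(d-1))^d\le4$:
\[
\limsup_{\epsilon\to\infty}\,e^{\ei(\infty,d,\epsilon)-d\epsilon}\le\Bigl(\frac d{d-1}\Bigr)^d\frac1{(d-1)^{d-1}}.
\]
\end{enumerate}
\end{theorem}

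For fixed $\epsilon$, the linear growth in $n$ in \eqref{Yupper} is already forced by very small quantum systems.

\begin{theorem}\label{logdim}
Let $n,d\ge2$, $\epsilon>0$ and $a=\tanh(\epsilon/2)$. If $\lfloor d/2\rfloor\ge8a^{-2}\log n$, then
\[
e^{\ei(n,d,\epsilon)}-1\ge\frac{a^3}{33\log(9/a)}\,(n-1).
\]
\end{theorem}

By Theorem~\ref{order}, linear growth at fixed $\epsilon$ also requires $d$ to be at least of order $\log n$. Hence the number of qubits needed for it is $\log_2\log n+O_\epsilon(1)$.

In Section~\ref{another} we replace the local model with arbitrary neighboring relations and obtain an exact answer (Theorem~\ref{graph}). In Section~\ref{sic} we settle the conjecture on SIC-POVMs in \cite[Section~7]{Y1} (Theorem~\ref{thm-sic}).

Let us describe the closest earlier work. Nam et al.\ \cite{NPLB} and Yoshida \cite{Y2} compare classical and quantum mechanisms at the same $\epsilon$, for utilities such as error exponents. The high-privacy ratio of optimal values found in \cite{Y2} is less than $2$ for every $n$, whereas $\ei/\epsilon$ is unbounded. Bhalerao et al.\ \cite{BNL} determine the privacy level that forces a channel with quantum input to break entanglement. That is a different notion of classicality, which every channel with classical input satisfies.

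The comparison of $\EC_n$ with $\CQ_n$ is an instance of the comparison of minimal and maximal operator systems over polyhedral cones \cite{FNT,PSS}. For the cube, the analogous problem is the compatibility of $n$ noisy two-outcome measurements on $\mathbb{C}^d$. Its scaling constant is known to have order $\sqrt{\min\{n,d\}}$ \cite{PSS,BN18,BN22,BLN}. The limit $\epsilon\to0$ of Theorem~\ref{order} is the counterpart of that fact, and our use of random projections of half rank follows \cite{BLN}. The new behavior is outside this linear regime: the terms $d\epsilon^2$ and $d\epsilon$, the logarithmic dimension in Theorem~\ref{logdim}, and the constant $2d-1$. Other borrowed ideas are credited where they are used.

\vskip1ex
\textbf{Supplement on decompositions.}---%
It is convenient to drop the trace condition and to allow a finite undirected graph $G$ on the set $V$ of inputs. Let
\[
K_G(\epsilon')=\{v\in[0,\infty)^V:v(x)\le e^{\epsilon'}v(y)\text{ for all adjacent }x,y\}.
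\]
We call a family $(A_x)_{x\in V}$ of matrices \textit{$\epsilon'$-decomposable on $G$} if it is a finite sum
\begin{equation}\label{dec}
A_x=\sum_l v_l(x)\proj{\psi_l},\qquad v_l\in K_G(\epsilon'),\quad\|\psi_l\|=1.
\end{equation}
When no graph is named, $G$ is the complete graph on $\{1,\ldots,n\}$. The following facts are proved in the Appendix. The first is a version of \cite[Proposition~1.9]{Y1}.

\begin{proposition}\label{basic}
Fix $G$ and $\epsilon'>0$.
\begin{enumerate}
\item A family $(\rho_x)$ of density matrices is $\epsilon'$-decomposable on $G$ if and only if $\rho_x=\Lambda(\diag(p_x))$ for a CPTP map $\Lambda$ and probability vectors with $p_x\le e^{\epsilon'}p_y$ for all adjacent $x,y$.
\item The decomposable families form a convex cone. If $(A_x)$ is decomposable, then so is $(BA_xB^*)$ for every matrix $B$ of compatible size.
\item Let $v\in K_G(\epsilon')$ and $\sigma\ge0$ be bounded and random, possibly dependent. Then $(\E[v(x)\sigma])_{x\in V}$ is decomposable.
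\end{enumerate}
\end{proposition}

\section{Another main result}\label{another}

In the local model, all pairs of inputs are compared. In the global model, only neighboring databases are compared. The basic example is the Hamming cube $\{0,1\}^m$, in which two databases are adjacent if they differ in one bit. We now treat all neighboring relations, and we let a classical message of any length accompany the quantum system.

\begin{definition}
A family $(\rho_x)_{x\in V}$ of density matrices is CQ $\epsilon$-DP on $G$ if $\rho_x\le e^\epsilon\rho_y$ for all adjacent $x,y$. It has quantum dimension at most $d$ if the $\rho_x$ are block diagonal for a common orthogonal decomposition into subspaces of dimension at most $d$.
\end{definition}

The label of the block is the classical message. Quantum dimension $1$ means that the mechanism is classical.

\begin{theorem}\label{graph}
Let $d\ge2$ and $\epsilon>0$.
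\begin{enumerate}
\item On every finite graph, every CQ $\epsilon$-DP family of quantum dimension at most $d$ is $(2d-1)\epsilon$-decomposable.
\item For every $0<\epsilon'<(2d-1)\epsilon$, there exist $m$ and a CQ $\epsilon$-DP family on the Hamming cube $\{0,1\}^m$ that is not $\epsilon'$-decomposable. This family has one block of size $d$ and one block of size $1$.
\end{enumerate}
\end{theorem}

In other words, adding $q$ qubits to a classical output can be compensated for by multiplying the privacy parameter by $2^{q+1}-1$, and in general by no smaller factor. For one qubit the factor is $3$. If the whole output must be a state on $\mathbb{C}^d$, with no separate classical message, then the theorem places the worst-case factor between $2d-3$ and $2d-1$.

\section{Proofs of Theorems~\ref{order} and \ref{logdim}}

We write $t_\pm=\max\{\pm t,0\}$. The notation $X\asymp Y$ means that $X/Y$ lies between two positive absolute constants. All our lower bounds in the local model rest on the following test.

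\begin{lemma}\label{test}
Let $(\rho_i)_{i=1}^n\in\EC_n(\epsilon')$, and let $H_i$ be Hermitian matrices with $\Tr H_i\rho_i=0$. Then there is a unit vector $\psi$ such that the numbers $h_i=\braket{\psi|H_i|\psi}$ satisfy
\[
e^{\epsilon'}\sum_i(h_i)_+\ge\sum_i(h_i)_-,
\quad\text{or equivalently,}\quad
(e^{\epsilon'}-1)\sum_i(h_i)_+\ge-\sum_ih_i.
\]
\end{lemma}
\begin{proof}
Take a decomposition \eqref{dec} with all $v_l\ne0$. Since
\[
\sum_l\sum_iv_l(i)\braket{\psi_l|H_i|\psi_l}=0,
\]
the inner sum is non-negative for some $l$. Dividing it by $\min_iv_l(i)>0$ puts all its coefficients in $[1,e^{\epsilon'}]$. Hence $\psi=\psi_l$ works.
\end{proof}

Call a Hermitian matrix $S$ on $\mathbb{C}^{2k}$ \textit{balanced} if $S^2=I$ and $\Tr S=0$. For a uniformly random unit vector $\psi$, put $Z=\braket{\psi|S|\psi}$. Then $(1+Z)/2$ has the law $\mathrm{Beta}(k,k)$, so $Z$ has density proportional to $(1-z^2)^{k-1}$ on $[-1,1]$. Its odd moments vanish, and
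\[
\E Z^{2j}=\frac{(2j-1)!!}{(2k+1)(2k+3)\cdots(2k+2j-1)}\le\frac{(2j-1)!!}{(2k)^j}.
\]
Consequently,
\begin{equation}\label{subg}
\E e^{tZ}\le e^{t^2/(4k)}\qquad(t\in\mathbb{R}).
\end{equation}
Define
\[
g_k(a)=\E(Z-a)_+,\qquad
\ell_k(\epsilon)=\log\Bigl(1+\frac a{g_k(a)}\Bigr)\quad\text{with }a=\tanh(\epsilon/2).
\]
The function $\ell_k$ will appear in both the upper and the lower bound.

\begin{lemma}\label{ell}
For $k\ge1$ and $\epsilon>0$, we have $\ell_k(\epsilon)\asymp\sqrt k\,\epsilon+k\epsilon^2/(1+\epsilon)$.
\end{lemma}
\begin{proof}
Integration gives $g_k(0)=\frac12\binom{2k}k4^{-k}$. The standard bounds $1/(2\sqrt k)\le\binom{2k}k4^{-k}\le1/\sqrt{\pi k}$ yield $3\sqrt k\le1/g_k(0)\le4\sqrt k$. The substitution $z=(w+a)/(1+aw)$ gives
\[
g_k(a)=g_k(0)\,(1-a^2)^{k+1}\,\E(1+aW)^{-2k-1},
\]
where $W$ has density $2kw(1-w^2)^{k-1}$ on $[0,1]$. The last expectation is at most $1$. Since $\E W^2=1/(k+1)$, Jensen's inequality shows that it is at least $\exp(-(2k+1)a\,\E W)\ge e^{-3\sqrt ka}$. Put
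\[
x=\sqrt k\,a,\qquad y=-(k+1)\log(1-a^2)=(2k+2)\log\cosh(\epsilon/2).
\]
We have proved that
\[
\log(1+3xe^y)\le\ell_k(\epsilon)\le\log(1+4xe^{3x+y})\le7x+y.
\]
If $x\le1/3$, then $\ell_k(\epsilon)\ge\log(1+3x)\ge x$ and $y\le3x^2\le x$. If $x>1/3$, then $\ell_k(\epsilon)\ge y\ge x^2\ge x/3$. Therefore $\ell_k(\epsilon)\asymp x+y$. Finally, $x\asymp\sqrt k\,\epsilon/(1+\epsilon)$ and $y\asymp k\epsilon^2/(1+\epsilon)$. The assertion follows because $\epsilon=\epsilon/(1+\epsilon)+\epsilon^2/(1+\epsilon)$.
\end{proof}

We turn to the upper bounds. If $(\rho_i)\in\CQ_n^{(d)}(\epsilon)$, then $e^{-\epsilon}\rho_1\le\rho_i\le e^\epsilon\rho_1$. Hence, with $B=(\cosh\epsilon)^{1/2}\rho_1^{1/2}$,
\begin{equation}\label{normal}
\rho_i=B\bigl(I+(\tanh\epsilon)X_i\bigr)B^*
\end{equation}
for Hermitian matrices $X_i$ on $\mathbb{C}^d$ with $\|X_i\|\le1$. By Proposition~\ref{basic}, it suffices to decompose the middle factors.

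The next proof uses a two-valued density on the sphere. The same device appears in hidden-state models for steering \cite{WJD} and in the PrivUnit mechanism \cite{BDFKR}.

\begin{lemma}\label{upper-d}
For all $d\ge2$ and $\epsilon>0$, we have $\ei(\infty,d,\epsilon)\le\ell_d(2\epsilon)$.
\end{lemma}
\begin{proof}
Put $a=\tanh\epsilon$ and $\mu=1+a/g_d(a)=e^{\ell_d(2\epsilon)}$. For a balanced $S$ on $\mathbb{C}^{2d}$, let $f_S(\psi)$ be $\mu$ if $\braket{\psi|S|\psi}>a$, and $1$ otherwise. Put $M_S=\E[f_S(\psi)\proj\psi]$, with $\psi$ uniform.

The matrix $M_S$ commutes with all unitaries that commute with $S$. Thus $M_S=\beta I+\gamma S$, where $\beta=\E f_S/(2d)>0$ does not depend on $S$. Moreover,
\[
2d(\gamma-a\beta)=\Tr(S-aI)M_S=-a+(\mu-1)g_d(a)=0.
\]
Hence $M_S=\beta(I+aS)$.

Diagonalizing $X_i$ shows that $X_i\oplus(-X_i)$ is a convex combination of balanced matrices. The same combination of the functions $f_S$ is a function $f_i$ with values in $[1,\mu]$ such that
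\[
\E[f_i(\psi)\proj\psi]=\beta\bigl((I+aX_i)\oplus(I-aX_i)\bigr).
\]
This family is $(\log\mu)$-decomposable by Proposition~\ref{basic}, and so is its compression to the first summand.
\end{proof}

For the bound in terms of $n$, we use a biased version of the squared-sum joint measurement. With unbiased signs, it gives the known compatibility bound $1/\sqrt n$ \cite{PSS,BN18}.

\begin{lemma}\label{upper-n}
For all $n,d\ge2$ and $\epsilon>0$, we have $\ei(n,d,\epsilon)\le\epsilon+2\log(1+4\sqrt n\,\epsilon)$.
\end{lemma}
\begin{proof}
For $\epsilon\ge1/4$, this follows from \eqref{Yupper}. Let $\epsilon<1/4$, and put $a=\tanh\epsilon$, $s=a\sqrt n$ and $b=1+4s$. Each $X_i$ in \eqref{normal} is the upper left block of
\[
S_i=\begin{bmatrix}X_i&(I-X_i^2)^{1/2}\\(I-X_i^2)^{1/2}&-X_i\end{bmatrix},\qquad S_i^2=I.
\]
Let $\xi_1,\ldots,\xi_n$ be independent, each equal to $b$ with probability $1/(1+b^2)$ and to $-1/b$ otherwise. Their first three moments are $0$, $1$ and $\kappa=b-1/b\le8s$. Define
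\[
\sigma=\frac12\Bigl(I+\frac1{\sqrt n}\sum_j\xi_jS_j\Bigr)^2,\qquad
v(i)=1+s\Bigl(\xi_i-\frac\kappa{2n}\Bigr).
\]
Then $\E\sigma=I$ and $\E[\xi_i\sigma]=S_i/\sqrt n+\kappa I/(2n)$, so $\E[v(i)\sigma]=I+aS_i$.

The smaller of the two values of $v(i)$ is at least $1-1/4-4a^2\ge1/2$. The two values differ by $s(b+1/b)\le2s+4s^2$. Their ratio is therefore at most $1+4s+8s^2\le(1+4\sqrt n\,\epsilon)^2$. Now apply Proposition~\ref{basic}.
\end{proof}

For the lower bounds, put
\[
k=\lfloor d/2\rfloor,\qquad N=\lfloor n/2\rfloor,\qquad a=\tanh(\epsilon/2).
\]
Let $S_1,\ldots,S_N$ be independent Haar-random conjugates of a balanced matrix on $\mathbb{C}^{2k}$, and put $Z_i(\psi)=\braket{\psi|S_i|\psi}$. For each fixed unit vector $\psi$, these are independent copies of $Z$.

The $2N$ states $(I\pm aS_i)/(2k)$ form a CQ $\epsilon$-DP tuple, since $(1+a)/(1-a)=e^\epsilon$. Apply Lemma~\ref{test} with the matrices $\pm S_i-aI$, whose sum is $-2NaI$. For every realization of the $S_i$, we obtain
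\begin{equation}\label{key}
\bigl(e^{\ei(n,d,\epsilon)}-1\bigr)\,T\ge2Na,\qquad
T\coloneqq\max_{\|\psi\|=1}\sum_{i=1}^N(|Z_i(\psi)|-a)_+.
\end{equation}
The two theorems follow from two different estimates of $T$.

\begin{proof}[Proof of Theorem~\ref{order}]
The upper bound follows from Lemmas~\ref{ell}--\ref{upper-n}.

For the lower bound, note that $z\mapsto(|z|-a)_+$ is $1$-Lipschitz and that $-S_i$ has the same law as $S_i$. The symmetrization and contraction inequality \eqref{contraction} in the Appendix gives
\[
\E T\le2Ng_k(a)+2\,\E\Bigl\|\sum_iS_i\Bigr\|.
\]
Take a $1/4$-net of the unit sphere of $\mathbb{C}^{2k}$ with at most $9^{4k}$ points. By \eqref{subg} and the facts on nets and maxima in the Appendix,
\[
\E\Bigl\|\sum_iS_i\Bigr\|\le2\sqrt{(N/k)\log(2\cdot9^{4k})}\le7\sqrt N.
\]
Choose a realization with $T\le\E T$. Then \eqref{key} yields
\[
e^{\ei(n,d,\epsilon)}-1\ge\frac a{g_k(a)+7/\sqrt N}\ge\frac12\min\Bigl\{\frac a{g_k(a)},\ \frac{a\sqrt N}7\Bigr\}.
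\]
Using $\log(1+t/2)\ge\frac12\log(1+t)$ and $\ei\ge\epsilon$, we get
\[
3\,\ei(n,d,\epsilon)\ge\min\bigl\{\ell_k(\epsilon),\ \epsilon+\log(1+a\sqrt N/7)\bigr\}.
\]
The first entry has the required order by Lemma~\ref{ell} and $k\asymp d$. So does the second, because $a\sqrt N\asymp\sqrt n\,\epsilon/(1+\epsilon)$ and
\[
\log(1+\sqrt n\,\epsilon)\le\epsilon+\log\Bigl(1+\frac{\sqrt n\,\epsilon}{1+\epsilon}\Bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{logdim}]
By \eqref{subg}, the probability $p$ of $|Z|>a/2$ is at most $2e^{-ka^2/4}$. The assumption on $k$ gives $Np\le e^{-ka^2/8}$. Let $M$ be the least integer greater than $32a^{-2}\log(9/a)$, and take an $(a/4)$-net with at most $(9/a)^{4k}$ points. The probability that some net point $\phi$ has $|Z_i(\phi)|>a/2$ for at least $M$ indices is at most
\[
(9/a)^{4k}(Np)^M<1.
\]
Fix a realization for which this does not happen. Since $|Z_i(\psi)-Z_i(\phi)|\le2\|\psi-\phi\|$, every unit vector $\psi$ has $|Z_i(\psi)|>a$ for fewer than $M$ indices. Hence $T\le M\le33a^{-2}\log(9/a)$. The assertion follows from \eqref{key} and $2N\ge n-1$.
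\end{proof}

\section{Proof of Theorem~\ref{fixed}}

In this section, $\lambda=e^\epsilon$. The normalization \eqref{normal} is too wasteful here, because it only confines the spectra to an interval whose endpoints have ratio $\lambda^2$. We replace it with an extremal-ellipsoid normalization in the manner of John \cite{John}.

\begin{lemma}\label{john}
Let $(\rho_i)\in\CQ_n^{(d)}(\epsilon)$ have full rank. There is an invertible $B$ such that the matrices $A_i=B\rho_iB^*$ satisfy $A_i\le I$ and $\Tr A_i^{-1}\le d\lambda$.
\end{lemma}
\begin{proof}
Let $X$ maximize the determinant on the compact convex set
\[
\{Y\ge0:Y\le\rho_j^{-1}\text{ for all }j\}.
\]
By privacy, this set contains every $\lambda^{-1}\rho_i^{-1}$. In particular, $X$ is invertible. Differentiating $\log\det$ along the segment from $X$ to $\lambda^{-1}\rho_i^{-1}$ gives $\Tr X^{-1}(\lambda^{-1}\rho_i^{-1}-X)\le0$. Thus $B=X^{1/2}$ has both properties.
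\end{proof}

Next we represent a positive matrix by a bounded density on pure states.

\begin{lemma}\label{simplex}
Let $A$ be positive definite on $\mathbb{C}^d$, with eigenvalues $b_1,\ldots,b_d$ of mean $\bar b$. Put $J=\{j:b_j<\bar b\}$. Then $A=d\,\E[f(\psi)\proj\psi]$, with $\psi$ uniform, for a function satisfying
\[
0\le f\le\bar b\prod_{j\in J}\frac{\bar b}{b_j}.
\]
\end{lemma}
\begin{proof}
If $J$ is empty, take $f=\bar b$. Otherwise, work in an eigenbasis of $A$. The vector $w(\psi)=(|\psi_j|^2)_{j=1}^d$ is uniform on the probability simplex. The phases of the $\psi_j$ are uniform, and independent of each other and of $w(\psi)$.

Put $r_j=b_j/\bar b$, and let $(e_j)$ be the standard basis. Since $\sum_jr_j=d$,
\[
y=\frac{\sum_{j\notin J}(r_j-1)e_j}{\sum_{j\in J}(1-r_j)}
\]
is a probability vector. Let $\Delta$ be the simplex with vertices $e_j$ for $j\notin J$, and $r_je_j+(1-r_j)y$ for $j\in J$. These vertices sum to $(r_j)_{j=1}^d$, so the centroid of $\Delta$ is $(r_j/d)_{j=1}^d$. The matrix of the vertices is triangular after reordering, so the relative volume of $\Delta$ is $\prod_{j\in J}r_j$. It suffices to take $f(\psi)=\bar b/\prod_{j\in J}r_j$ when $w(\psi)\in\Delta$, and $f(\psi)=0$ otherwise.
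\end{proof}

The lower bounds use the angle $\angle(u,v)=\arccos|\langle u|v\rangle|$ between unit vectors, which is a metric on complex lines. For a uniform $\psi$ in $\mathbb{C}^d$,
\begin{equation}\label{cap}
\Pr\bigl[|\langle u|\psi\rangle|^2\ge t\bigr]=(1-t)^{d-1}\qquad(0\le t\le1).
\end{equation}

\begin{lemma}\label{packing}
Let $0<R\le\pi/2$ and $0<\delta\le\pi/4$. A closed ball of angular radius $R$ contains at least $(\sin R/\sin2\delta)^{2d-2}$ unit vectors whose pairwise angles are at least $2\delta$.
\end{lemma}
\begin{proof}
By \eqref{cap}, a ball of radius $R$ has measure $(\sin R)^{2d-2}$. It is covered by the balls of radius $2\delta$ around a maximal $2\delta$-separated subset.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fixed}]
\textit{Upper bound in part~$1$.}
The states of a CQ $\epsilon$-DP tuple have a common support. Suppose first that it is all of $\mathbb{C}^d$. Take $(A_i)$ from Lemma~\ref{john}, and put
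\[
t=\frac{d-1}{d^2\lambda}.
\]
Fix $i$. Let $\alpha_j$ be the eigenvalues of $A_i$, and put $s_j=t/\alpha_j$ and $b_j=\alpha_j-t$. Lemma~\ref{john} gives
\begin{equation}\label{sj}
\sum_js_j\le\frac{d-1}d,\qquad0<b_j\le1,\qquad\frac t{b_j}=\frac{s_j}{1-s_j}\le d-1.
\end{equation}
Applying Lemma~\ref{simplex} to $A_i-tI$, and using $d\,\E\proj\psi=I$, we obtain
\[
A_i=d\,\E[(t+f_i(\psi))\proj\psi],\qquad
0\le\frac{f_i}t\le R_i\coloneqq\Bigl(\frac{\bar b}t\Bigr)^{|J|+1}\prod_{j\in J}\frac t{b_j}.
\]
By Proposition~\ref{basic}, the tuple lies in $\EC_n(\epsilon')$ with $e^{\epsilon'}=1+\max_iR_i$. By \eqref{sj}, $R_i=O_d(\lambda^{|J|+1})$. Since $|J|\le d-1$, it follows that $e^{\epsilon'}=O_d(\lambda^d)$.

If the support has dimension $2\le d'<d$, the same argument on the support gives $e^{\epsilon'}=O_d(\lambda^{d-1})$. If $d'=1$, the states coincide. Together with \eqref{Yupper}, this proves the upper bound.

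\textit{Proof of part~$3$.}
By the last paragraph, we may assume full rank. If $|J|\le d-2$, or if $b_j>\sqrt t$ for some $j\in J$, then $R_i=O_d(\lambda^{d-1/2})$. In the remaining case, $|J|=d-1$ and $\bar b\le(1+d\sqrt t)/d$. Put $P=\prod_{j\in J}s_j$. By \eqref{sj} and the inequality of arithmetic and geometric means, $P^{1/(d-1)}\le1/d$ and
\[
1-s_j\ge\frac1d+\sum_{l\in J\setminus\{j\}}s_l\ge(d-1)\Bigl(\frac P{ds_j}\Bigr)^{1/(d-1)}\qquad(j\in J).
\]
Multiplying over $j\in J$ gives
\[
\prod_{j\in J}(1-s_j)\ge\frac{(d-1)^{d-1}P}{d\,P^{1/(d-1)}}\ge(d-1)^{d-1}P.
\]
Therefore
\[
R_i\le(1+d\sqrt t)^d\Bigl(\frac d{d-1}\Bigr)^d\frac{\lambda^d}{(d-1)^{d-1}}.
\]
All these estimates are uniform in $n$ and in the tuple, and $t\to0$ as $\lambda\to\infty$. This proves part~3.

\textit{Proof of part~$2$.}
For a unit vector $u$, put
\[
\rho_u=\frac{I+(\lambda-1)\proj u}{\lambda+d-1},\qquad
q=\frac\lambda{\lambda+d-1},\qquad H_u=\proj u-qI.
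\]
Every tuple of states $\rho_u$ is CQ $\epsilon$-DP, since the numerators lie between $I$ and $\lambda I$. Also $\Tr H_u\rho_u=0$.

Let $\epsilon'>\ei(\infty,d,\epsilon)$. Choose $u_1,u_2,\ldots$ whose empirical measures converge weakly to the uniform measure. Apply Lemma~\ref{test} to the first $n$ of them, divide by $n$, and pass to a subsequence along which the resulting unit vectors converge. Uniform continuity and \eqref{cap} give
\[
(e^{\epsilon'}-1)\frac{(1-q)^d}d\ge q-\frac1d=\frac{(\lambda-1)(1-q)}d.
\]
Since $1/(1-q)=1+\lambda/(d-1)$, part~2 follows.

\textit{Lower bound in part~$1$.}
Define $\delta\in(0,\pi/2)$ by $\cos^2\delta=q$, so that $\sin^2\delta\le d/\lambda$. If $\delta>\pi/16$, then $d\epsilon$ is bounded in terms of $d$, and there is nothing to prove. Assume $\delta\le\pi/16$, and put
\[
N=\min\Bigl\{\lfloor n/2\rfloor,\ \Bigl\lceil\Bigl(\frac\lambda{28d}\Bigr)^{d-1}\Bigr\rceil\Bigr\}.
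\]
By Lemma~\ref{packing}, each of the two balls of radius $\pi/8$ around $e_1$ and $e_2$ contains $N$ vectors with pairwise angles at least $2\delta$. The two balls are at distance at least $\pi/4$, so all $2N$ vectors $u$ are $2\delta$-separated.

Let $\psi$ be any unit vector. The number $\braket{\psi|H_u|\psi}$ is positive only when $\angle(u,\psi)<\delta$. This happens for at most one $u$, and then the number is at most $1-q\le d/\lambda$. On the other hand, $\psi$ has angle at least $\pi/4$ with $e_1$ or with $e_2$. For the $N$ vectors in the corresponding ball,
\[
\braket{\psi|H_u|\psi}\le\cos^2(\pi/8)-\cos^2(\pi/16)<-1/10.
\]
Lemma~\ref{test} now gives
\[
e^{\ei(n,d,\epsilon)}\ge\frac{N\lambda}{10d}\ge c_d\min\{n\lambda,\lambda^d\}
\]
with $c_d>0$ depending only on $d$.
\end{proof}

\section{Proof of Theorem~\ref{graph}}

On a general graph, no single state need be close to all the others. We therefore choose an ensemble for each positive matrix separately. For a positive definite $A$ on $\mathbb{C}^k$ and a unit vector $\psi$, put
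\[
f_A(\psi)=\frac k{\det A\,\braket{\psi|A^{-1}|\psi}^{k+1}}.
\]
When $\Tr A=1$, this is the density of the Scrooge ensemble of Jozsa, Robb and Wootters \cite{JRW}. The first assertion below is its known averaging property.

\begin{lemma}\label{scrooge}
We have $\E[f_A(\psi)\proj\psi]=A$, with $\psi$ uniform. If $e^{-\epsilon}B\le A\le e^\epsilon B$, then $f_A\le e^{(2k-1)\epsilon}f_B$ pointwise.
\end{lemma}
\begin{proof}
The complex Gaussian density $e^{-\braket{z|A^{-1}|z}}/(\pi^k\det A)$ has covariance $A$. In the coordinates $z=\sqrt s\,\psi$, Lebesgue measure is the product of $\pi^ks^{k-1}\,ds/(k-1)!$ and the uniform law of $\psi$. Hence
\[
A=\E\Bigl[\frac{\proj\psi}{(k-1)!\det A}\int_0^\infty s^ke^{-s\braket{\psi|A^{-1}|\psi}}\,ds\Bigr]=\E[f_A(\psi)\proj\psi].
\]

Let $e^{t_1}\ge\cdots\ge e^{t_k}$ be the eigenvalues of $B^{-1/2}AB^{-1/2}$. Then $|t_j|\le\epsilon$ and $B^{-1}\le e^{t_1}A^{-1}$. Therefore
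\[
\log\frac{f_A(\psi)}{f_B(\psi)}\le(k+1)t_1-\sum_{j=1}^kt_j=kt_1-\sum_{j=2}^kt_j\le(2k-1)\epsilon.\qedhere
\]
\end{proof}

The last inequality is tight when one direction expands by $e^\epsilon$ and all others contract by $e^{-\epsilon}$. To show that no other choice of ensembles does better, we iterate this step along many directions and use a packing argument of the kind familiar in classical privacy \cite{HT}.

\begin{proof}[Proof of Theorem~\ref{graph}]
\textit{Proof of part~$1$.}
Fix a connected component of $G$ and a block. The corresponding matrices $A_x$ have a common support, of dimension $k\le d$. If $k\ge1$, define $v(x)=f_{A_x}(\psi)$ on the component and $v(x)=0$ elsewhere, where $\psi$ is uniform in that support. By Lemma~\ref{scrooge}, $v\in K_G((2d-1)\epsilon)$, and $\E[v(x)\proj\psi]=A_x$ on the component. Sum over the components and blocks, and apply Proposition~\ref{basic}.

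\textit{Proof of part~$2$.}
Let $r$ be a large integer and put $L=e^{r\epsilon}$. Define $\delta\in(0,\pi/4]$ by $\tan^2\delta=2(d-1)/L^2$. Since $\sin2\delta\le2\tan\delta$, Lemma~\ref{packing} provides unit vectors $u_1,\ldots,u_N$ with pairwise angles at least $2\delta$, where
\begin{equation}\label{count}
N\ge\frac{L^{2d-2}}{(8(d-1))^{d-1}}.
\end{equation}
Put $P_j=\proj{u_j}$ and
\[
A_j(s)=e^{s\epsilon}P_j+e^{-s\epsilon}(I-P_j)\qquad(s=0,1,\ldots,r).
\]

Let $m=Nr$. Split a database $x\in\{0,1\}^m$ into $N$ groups of $r$ bits, and let $w_j(x)$ be the number of ones in group $j$. Put
\[
s_j(x)=w_j(x)-\sum_{i\ne j}w_i(x).
\]
If $s_j(x)\ge1$, then $s_i(x)\le-1$ for all $i\ne j$. We may thus define $A_x=A_j(s_j(x))$ if $s_j(x)\ge1$ for some $j$, and $A_x=I$ otherwise.

Flipping a bit changes each $s_j$ by one. Consequently, for adjacent $x,y$ there are $j,s,s'$ with $A_x=A_j(s)$, $A_y=A_j(s')$ and $|s-s'|\le1$. In particular, $A_x\le e^\epsilon A_y$. Define density matrices on $\mathbb{C}^d\oplus\mathbb{C}$ by
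\[
\rho_x=\eta A_x\oplus(1-\eta\Tr A_x),\qquad\eta=\frac{1-e^{-\epsilon}}{dL}.
\]
The last entry lies in $[e^{-\epsilon},1]$, so $(\rho_x)$ is CQ $\epsilon$-DP on the cube.

Suppose that $(\rho_x)$ is $\epsilon'$-decomposable. Then so is $(A_x)$; write it as in \eqref{dec}. The zero database has $A_0=I$, so $\sum_lv_l(0)=d$. Let $x_j$ be the database whose ones are exactly the bits of group $j$. It is at distance $r$ from $0$, whence $v_l(x_j)\le e^{r\epsilon'}v_l(0)$.

Put $H_j=P_j-(\cot^2\delta)(I-P_j)$. Since $A_{x_j}=A_j(r)$,
\[
\Tr H_jA_{x_j}=L-\frac{L^2}{2(d-1)}\cdot\frac{d-1}L=\frac L2.
\]
For a unit vector $\psi$, the number $\braket{\psi|H_j|\psi}$ is at most $1$, and it is positive only if $\angle(u_j,\psi)<\delta$. This happens for at most one $j$. Therefore
\[
\frac{NL}2=\sum_l\sum_{j=1}^Nv_l(x_j)\braket{\psi_l|H_j|\psi_l}\le e^{r\epsilon'}\sum_lv_l(0)=d\,e^{r\epsilon'}.
\]
Together with \eqref{count}, this yields
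\[
\epsilon'\ge(2d-1)\epsilon-\frac{\log(2d)+(d-1)\log(8(d-1))}r.
\]
For a given $\epsilon'<(2d-1)\epsilon$, this is false when $r$ is large enough.
\end{proof}

\section{Tuples from SIC-POVMs that do not lie in $\EC_n(\epsilon)$}\label{sic}

A symmetric informationally complete POVM (SIC-POVM) is given by unit vectors $u_1,\ldots,u_{d^2}\in\mathbb{C}^d$ with $|\langle u_i|u_j\rangle|^2=1/(d+1)$ for $i\ne j$. The construction in \cite[Section~6]{Y1} turns them into the states
\begin{equation}\label{sicstates}
\rho_i=\frac{I+t\proj{u_i}}{d+t},\qquad
t=\frac{2(e^\epsilon-1)}{\sqrt D+1-e^\epsilon},\qquad
D=(e^\epsilon-1)^2+\frac{4de^\epsilon}{d+1}.
\end{equation}
Here $t$ is the largest value allowed by privacy, as in \cite[Theorem~6.3]{Y1}. Yoshida conjectured that this tuple is not essentially classical, and noted that his Fisher information criterion proves this only for large $\epsilon$. Some such choice of $t$ is necessary, since Lemma~\ref{upper-d} shows that the tuple lies in $\EC_{d^2}(\epsilon)$ when $t$ is small enough. The following criterion works for every $\epsilon$.

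\begin{lemma}\label{kernel}
Let $(\rho_i)\in\CQ_n^{(d)}(\epsilon)$ span the Hermitian matrices on $\mathbb{C}^d$. If $e^\epsilon\rho_2-\rho_1$ and $e^\epsilon\rho_1-\rho_2$ are both singular, then $(\rho_i)\notin\EC_n(\epsilon)$.
\end{lemma}
\begin{proof}
Take nonzero vectors $y$ and $z$ in the two kernels, respectively. Suppose that \eqref{dec} holds with parameter $\epsilon$ and all $v_l\ne0$. Every term in
\[
0=\sum_l\bigl(e^\epsilon v_l(2)-v_l(1)\bigr)|\langle y|\psi_l\rangle|^2
\]
is non-negative. Thus $\langle y|\psi_l\rangle=0$ unless $v_l(1)=e^\epsilon v_l(2)$. Likewise, $\langle\psi_l|z\rangle=0$ unless $v_l(2)=e^\epsilon v_l(1)$. The entries of $v_l$ are positive, so these two exceptions cannot both occur. Hence $\braket{y|\rho_i|z}=0$ for all $i$. By the spanning assumption and complex linearity, $\braket{y|X|z}=0$ for every matrix $X$, which is impossible.
\end{proof}

\begin{theorem}\label{thm-sic}
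For every SIC-POVM in dimension $d\ge2$ and every $\epsilon>0$, the tuple \eqref{sicstates} lies in $\CQ_{d^2}^{(d)}(\epsilon)\setminus\EC_{d^2}(\epsilon)$.
\end{theorem}
\begin{proof}
Put $P_i=\proj{u_i}$. For $i\ne j$, the restriction of $P_i-e^\epsilon P_j$ to the span of $u_i,u_j$ has trace $1-e^\epsilon$ and determinant $-de^\epsilon/(d+1)$. As in \cite[Lemma~5.5]{Y1}, its largest eigenvalue is $(1-e^\epsilon+\sqrt D)/2=(e^\epsilon-1)/t$. Hence
\[
(d+t)(e^\epsilon\rho_j-\rho_i)=(e^\epsilon-1)I-t(P_i-e^\epsilon P_j)
\]
is positive semi-definite and singular.

The Gram matrix $(\Tr P_iP_j)$ is positive definite, so the $d^2$ projections $P_i$ span the Hermitian matrices. Since $\Tr P_j\sum_iP_i=d$ for all $j$, we get $\sum_iP_i=dI$. Thus the span of the $\rho_i$ contains $I$, and then every $P_i$. Lemma~\ref{kernel} applies.
\end{proof}

\section{Conclusion}

The dimension of the quantum output limits the privacy cost of classical simulation, however many inputs there are. In the local model we have found this cost up to absolute constant factors, and up to an additive constant when $d$ is fixed. For arbitrary neighboring relations, with a classical message allowed, the worst-case cost is exactly $(2d-1)\epsilon$.

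Three constants remain undetermined. First, Theorem~\ref{fixed} leaves a factor of at most $4$ in the asymptotics of $e^{\ei(\infty,d,\epsilon)}$ as $\epsilon\to\infty$. Second, for fixed $\epsilon$ we do not know whether $\ei(\infty,d,\epsilon)/d$ converges as $d\to\infty$. Third, for general graphs and outputs on $\mathbb{C}^d$ with no classical message, the optimal factor is only known to lie in $[2d-3,2d-1]$.

\section*{Appendix}

We first list the standard facts used in Section~3; see \cite{LT,Ver}.
\begin{itemize}
\item The unit sphere of $\mathbb{C}^D$ has an $\eta$-net with at most $(1+2/\eta)^{2D}$ points. For a $1/4$-net and a Hermitian $X$, the norm $\|X\|$ is at most twice the maximum of $|\langle\phi|X|\phi\rangle|$ over the net.
\item If $\E e^{tY_j}\le e^{s^2t^2/2}$ for all real $t$ and $j=1,\ldots,M$, then $\E\max_j|Y_j|\le s\sqrt{2\log(2M)}$.
\item Let $Z_1,\ldots,Z_N$ be independent, uniformly bounded, continuous random functions on a compact metric space. Let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$, and let $\zeta_i$ be independent uniform signs, independent of the $Z_i$. Then
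\begin{equation}\label{contraction}
\E\max_\psi\sum_i\bigl(\varphi(Z_i(\psi))-\E\varphi(Z_i(\psi))\bigr)\le2\,\E\max_\psi\sum_i\zeta_iZ_i(\psi).
\end{equation}
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{basic}]
Suppose that density matrices $\rho_x$ satisfy \eqref{dec}. Taking traces shows that $p_x=(v_l(x))_l$ is a probability vector. These vectors satisfy the privacy constraints, and the CPTP map $\Lambda(X)=\sum_lX_{ll}\proj{\psi_l}$ sends $\diag(p_x)$ to $\rho_x$. Conversely,
\[
\Lambda(\diag(p_x))=\sum_lp_x(l)\Lambda(\proj{e_l}),
\]
and the spectral decompositions of the matrices $\Lambda(\proj{e_l})$ give \eqref{dec}. This proves part~1.

Part~2 holds because $K_G(\epsilon')$ is a cone and $B\proj\psi B^*$ is a non-negative multiple of a rank-one projection. Part~3 follows from part~2: if an integrable random vector takes values in a convex subset of a finite-dimensional space, then its mean lies in that subset.
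\end{proof}

\end{document}
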